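# Beyond Balance: Finite Countermodels for Horn Principles of Friendship and Enmity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balance theory explains polarization through maxims such as "the enemy of my enemy is my friend". We ask what happens to the modal logic PNL of signed networks (without dynamic operators) when balance is replaced by arbitrary maxims, that is, universal Horn conditions with equality. We show that no set of maxims can force an infinite countermodel: whatever is satisfiable on a signed network is satisfiable on a finite subnetwork of one of its direct powers. For nominal-free formulas, finitely many finite networks, depending only on the maxims, generate all the countermodels needed. The finite model theorem fails if friendship need not be reflexive, or if either relation need not be symmetric. Over collectively connected networks, the finite model property holds for maxims about at most three agents and fails for a maxim about four. Over these networks, forbidding an agent with four mutually hostile friends makes the logic undecidable, and so does forbidding almost any single large pattern.

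## 1 Introduction

A classical explanation of why a group splits into hostile camps is that its members follow a few local rules: a friend of a friend is a friend, an enemy of an enemy is a friend, and so on. Balance theory derives the global shape of a network from such rules [2]. Different rules predict different shapes. Tolerating three mutual enemies, for instance, allows more than two camps [4].

The modal logic PNL [16, 15] describes networks of friends and enemies, and can be used to study the consequences of these rules. Our starting point is the work of Freiman, Olarte, Pimentel and Fermüller [5], who gave PNL a provability game and cut-free sequent systems. They treat both arbitrary networks and *collectively connected* ones, where any two agents are friends or enemies. Their players, *I* and *You*, move without seeing the network, and frame conditions enter only through the winning condition. Any universal Horn condition, or *maxim*, can therefore be built into the game.

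When *You* win, however, the countermodel is read off a run that is usually infinite, whereas social networks are finite. This raises the question studied here. *If a claim does not follow from some maxims about friends and enemies, must a finite network obeying those maxims refute it?*

Earlier results on Horn frame conditions suggest a negative answer. With one accessibility relation, satisfiability and finite satisfiability are decidable, but they can differ [7, 13, 14]. With two relations, both can be undecidable [14, 12]. Filtration yields finite models for regular grammar logics with converse [11], where premises are paths. The premise of a maxim, in contrast, is an arbitrary signed graph, and its conclusion may identify agents.

Nevertheless, the answer is positive for every set of maxims. We first show that the frame conditions of PNL allow networks to be folded onto trees, under conditions governed by Higman's ordering of words (Section 3). We then express these conditions using equivalence relations, so that a theorem of Danielski and Kieroński [3] applies. The result is a finite countermodel obeying *all* the maxims that the original one obeys (Section 4). To our knowledge, no finite model theorem of this generality was known for signed networks.

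Collective connectedness costs only one more axiom in the calculus of [5], yet it reverses the answer (Section 5). Finite countermodels survive for maxims about three agents and are lost at four. A single maxim about five agents gives undecidability, as does almost every forbidden pattern. Undecidable universal frame classes were known [6, 8, 14], and we borrow from that work the method of forcing a grid. Here each frame condition just excludes one induced subgraph of an undirected graph.

## 2 Maxims for PNL

### 2.1 Networks and formulas

A *network* is a non-empty set of agents with two disjoint symmetric relations $R^+$ (friendship) and $R^-$ (enmity), where $R^+$ is reflexive. A *link* is a pair in either relation, so loops are links. A network is *collectively connected* (cc) if every pair is a link. Homomorphisms preserve both relations. Subnetworks are always induced. Products have a non-empty index set and are defined coordinatewise.

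We use the static language of [5]:
$$\phi::=p\mid R^\pm(i,j)\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Diamond^\pm\phi\mid[A]\phi .$$
A *model* adds to a network a valuation and a map $g$ from nominals $i,j,\dots$ to agents. The atom $R^\pm(i,j)$ says that $g(i)R^\pm g(j)$. The diamonds are interpreted by $R^\pm$, and $[A]$ ranges over all agents. Their duals are $\Box^\pm$ and $\langle A\rangle$.

A *labeled formula* $i:\phi$ is true if $\phi$ holds at $g(i)$. Throughout, $\Gamma$ is a finite set of labeled formulas. It is *satisfiable on* a network if some model over that network makes all its members true. A countermodel to a sequent is a model of its antecedent and its negated succedent, so it suffices to study satisfiability.

**Definition 1.** A *maxim* is a sentence $\forall\bar x\,(\alpha_1\wedge\dots\wedge\alpha_n\to\beta)$, where each $\alpha_k$ has the form $xR^\pm y$, and $\beta$ is such an atom, an equality, or $\bot$. For a set $\Sigma$ of maxims, a *$\Sigma$-network* is a network satisfying $\Sigma$.

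The $\Sigma$-networks are closed under products and subnetworks.

**Example 1.** Local balance consists of the four maxims $xR^sy\wedge yR^tz\to xR^{st}z$, where signs are multiplied. Forbidding all closed walks with an odd number of negative links takes infinitely many maxims. "Agents with a common enemy have the same enemies" is a maxim about four agents, an instance of the collusion property of [10]. "Nobody has two enemies" is a maxim with equality.

### 2.2 The game

In the disjunctive game of [5], the players decompose the formulas of a sequent, and *I* may keep backup copies. *I* win once the elementary formulas reached form a sequent that holds in all models. Let $\mathbf{DG}^\Sigma$ and $\mathbf{DG}^{cc,\Sigma}$ be the games in which this condition refers only to models over $\Sigma$-networks and cc $\Sigma$-networks, respectively. The adequacy proof carries over (see Appendix A).

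**Proposition 1.** *I* have a winning strategy for a sequent in $\mathbf{DG}^\Sigma$ (in $\mathbf{DG}^{cc,\Sigma}$) iff it has no countermodel over a $\Sigma$-network (a cc $\Sigma$-network).

## 3 Folding Networks onto Trees

In this section we give a sufficient condition for a network to map into a tree with prescribed values at three agents. A *tree* is a network whose links, apart from loops, form a tree. A *forest* is a disjoint union of trees.

Recall that a quasi-order is a *well-quasi-order* (wqo) if every subset $X$ has a finite *basis*, that is, a finite subset with an element below each member of $X$. Finite products of wqos are wqos. For words over a wqo, write $u\preceq w$ if $u$ is letterwise below some subsequence of $w$. We then say that $u$ *embeds* in $w$. By Higman's lemma [9], $\preceq$ is a wqo.

### 3.1 Heights

Let $\Lambda$ be the network on the non-zero integers in which $s,t$ are friends if $|s-t|\le1$, and $-1,1$ are the only enemies. Thus $\Lambda$ is a path with one negative link. Put $s\sqsubseteq t$ if $s,t$ have the same sign and $|s|\le|t|$. This is a wqo.

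Let $T$ be a rooted tree. If $T$ has a negative link, put $\Lambda_T=\Lambda$, and let $d(v)$ be the distance from $v$ to the nearest agent that has an enemy. The *height* of $v$ is
$$\lambda(v)=\pm(d(v)+1),$$
with positive sign iff the path from the root to $v$ has an even number of negative links. If $T$ has no negative link, put $\Lambda_T=\{1\}$ and $\lambda(v)=1$.

**Lemma 1.** The map $\lambda:T\to\Lambda_T$ is a homomorphism. For each $v\in T$ there is a homomorphism $r_v:\Lambda_T\to T$ with finite image such that $r_v(t)=v$ whenever $\lambda(v)\sqsubseteq t$.

*Proof.* If there is no negative link, take $r_v$ constant. Otherwise, friends have heights of the same sign that differ by at most one, and enemies have heights $1$ and $-1$. So $\lambda$ is a homomorphism.

Let $v_0,\dots,v_d=v$ be a shortest path to $v$ from an agent with an enemy, and let $z$ be an enemy of $v_0$. By minimality the path is positive. Put $r_v(t)=v_{\min(|t|-1,d)}$ if $t$ has the sign of $\lambda(v)$, and $r_v(t)=z$ otherwise. ∎

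### 3.2 Domination

A *letter* is a link $(s,t)$ of $\Lambda$. Letters are ordered componentwise by $\sqsubseteq$. Let $G$ be any network equipped with a homomorphism $\lambda:G\to\Lambda_T$. The *word* of a walk $v_0,\dots,v_n$ in $G$ is the sequence of letters $(\lambda(v_{k-1}),\lambda(v_k))$. For a word $u$, define the *ball*
$$B(x,u)=\{v:\text{some walk from $x$ to $v$ has a word $w$ with }u\not\preceq w\}.$$
The ball is empty if $u$ is empty, and contains $x$ otherwise.

A triple $\bar y=(y_1,y_2,y_3)$ in $T$ has a *median* $m$, the unique agent lying on all three paths between its members. The $j$-th *leg* of $\bar y$ is the path from $y_j$ to $m$. Let $u_j$ be its word.

**Definition 2.** A triple $\bar x$ in $G$ *dominates* $\bar y$ if:

- **(D1)** $\lambda(y_j)\sqsubseteq\lambda(x_j)$ for all $j$;
- **(D2)** for $i\ne j$, we have $x_i\notin B(x_j,u_j)$, and no link joins $B(x_i,u_i)$ to $B(x_j,u_j)$.

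The next lemma refines the familiar retraction of a reflexive graph onto a shortest path.

**Lemma 2.** If $\bar x$ dominates $\bar y$, there is a homomorphism $h:G\to T$ with $h(x_j)=y_j$ for all $j$. Its image lies in a finite set depending only on $T$ and $\bar y$.

*Proof.* Write the $j$-th leg as $y_j=z^j_0,\dots,z^j_{n_j}=m$. The *progress* of a walk from $x_j$ is the length of the longest prefix of $u_j$ that embeds in its word. Let $f_j(v)$ be the least progress of a walk from $x_j$ to $v$, or $n_j$ if there is no such walk. Then $B_j=B(x_j,u_j)$ is the set where $f_j<n_j$. Since loops are links, (D2) makes the balls disjoint. Define
$$p(v)=\begin{cases}z^j_{f_j(v)}&\text{if }v\in B_j,\\ m&\text{if $v$ is in no ball,}\end{cases}\qquad h(v)=r_{p(v)}(\lambda(v)).$$
The assertion about the image follows from Lemma 1.

If $n_j>0$, then $f_j(x_j)=0$. If $n_j=0$, then $y_j=m$ and $x_j$ is in no ball. Either way $p(x_j)=y_j$, and (D1) gives $h(x_j)=y_j$.

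Let $(v,w)$ be a link. If $p(v)=p(w)$, the link is preserved because $r_{p(v)}\circ\lambda$ is a homomorphism.

Otherwise one endpoint is in some $B_j$, and by (D2) the other is in $B_j$ or in no ball. Hence $p(v)=z^j_{f_j(v)}$ and $p(w)=z^j_{f_j(w)}$. By symmetry, assume $k=f_j(v)<f_j(w)$. Append the link to a walk to $v$ of progress $k$. The progress must increase, and it can increase only by one. Therefore $f_j(w)=k+1$, and
$$(\lambda(z^j_k),\lambda(z^j_{k+1}))\sqsubseteq(\lambda(v),\lambda(w)).$$
By Lemma 1, $h(v)=z^j_k$ and $h(w)=z^j_{k+1}$. These agents are linked. The sign is correct because, in both networks, a link is negative exactly when the heights of its ends have opposite signs. ∎

Between trees, domination follows from a comparison in a wqo.

**Lemma 3.** Let $T'$ be a rooted tree with $\Lambda_{T'}=\Lambda_T$, and let $\bar x$ be a triple in $T'$ whose legs have words $u'_j$. If (D1) holds and $u_j\preceq u'_j$ for all $j$, then $\bar x$ dominates $\bar y$.

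*Proof.* Let $m'$ be the median of $\bar x$. A walk from $x_j$ that visits $m'$ traverses the links of the $j$-th leg in their order and direction, so $u_j$ embeds in its word. Thus $B(x_j,u_j)$ is empty if $x_j=m'$. Otherwise it lies in the component of $T'-m'$ containing $x_j$. These components are different for different $j$, which gives (D2). ∎

## 4 From Trees to Finite Countermodels

We can now state the main result. Its proof occupies the next two subsections.

**Theorem 1.** If $\Gamma$ is satisfiable on a network $M$, then it is satisfiable on a finite subnetwork of $M^n$ for some $n\ge1$.

**Corollary 1.** For every set $\Sigma$ of maxims, *You* have a winning strategy for a sequent in $\mathbf{DG}^\Sigma$ iff it has a countermodel over a finite $\Sigma$-network. Given a finite $\Sigma$ and a sequent, the winner is computable.

*Proof.* The first claim follows from Proposition 1, determinacy and Theorem 1, since subnetworks of powers inherit all maxims. For the second, search simultaneously for a finite countermodel and for a first-order proof of the standard translation of the sequent from $\Sigma$ and the frame conditions. ∎

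### 4.1 Finite substitutes for trees

The *unary negation fragment* of relational first-order logic is built from atoms using $\wedge$, $\vee$, $\exists$, and negation of formulas with at most one free variable. We use the following result.

**Theorem (Danielski and Kieroński [3]).** Suppose that a sentence of the unary negation fragment has a model in which certain binary symbols denote equivalence relations. Then it has a finite model in which they denote equivalence relations.

To apply this, we describe balls by equivalence relations. Call a letter $b$ *neutral* for a letter $a$ if neither $b$ nor its reverse is $\sqsupseteq a$.

**Lemma 4.** A walk in $\Lambda$ with no letter $\sqsupseteq a$ has at most one step that is not neutral for $a$.

*Proof.* Let $a=(s,t)$. Such a step has a letter $b=(t',s')$ with $s\sqsubseteq s'$, $t\sqsubseteq t'$ and $a\not\sqsubseteq b$. In particular $s\ne t$. We claim that $b=(t,s)$.

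This is clear if $a$ is the negative link. Otherwise suppose $|s|<|t|$, the other case being symmetric. Then $s\sqsubseteq t'$, so $t\not\sqsubseteq s'$. This forces $s'=s$, and then $t'=t$.

Since $\Lambda$ is a path, between two steps $(t,s)$ there would be a step $(s,t)=a$. ∎

**Proposition 2.** Let $T$ be a rooted tree with a coloring $\kappa$ by finitely many colors. There is a finite network $G$, with a coloring also written $\kappa$, such that:

1. the same colors occur in $G$ and $T$;
2. if every agent of color $\alpha$ in $T$ has a friend (an enemy) with color in a set $X$, the same holds in $G$;
3. for all $x_1,x_2,x_3\in G$ there is a homomorphism $h:G\to T$ with $\kappa(h(x_j))=\kappa(x_j)$ for $j=1,2,3$.

*Proof.* **A finite basis.** Order the triples of $T$ by requiring equal colors, $\sqsubseteq$ on heights, and $\preceq$ on the words of the legs. This is a wqo, so it has a finite basis $\mathcal B$. By Lemma 3:

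$(\ast)$ Every triple of $T$ dominates a member of $\mathcal B$ with the same colors.

Let $L$ bound the absolute heights on the legs of members of $\mathcal B$. Truncating heights to $[-L,L]$ gives another homomorphism $T\to\Lambda_T$, and changes no comparison $s\sqsubseteq\lambda(v)$ with $|s|\le L$. So $(\ast)$ remains true when the dominating triple and its balls are evaluated with truncated heights. We use truncated heights in the following encoding of $T$.

**Encoding networks.** Take a unary predicate for each pair of a color of $T$ and a height in $\Lambda_T\cap[-L,L]$. Take also a binary symbol $Q$, and an equivalence symbol $E_a$ for each letter $a$ on a leg of a member of $\mathcal B$. For each letter $b=(s,t)$ on these heights, let $\mathrm{Link}_b(x,y)$ be
$$\text{“$x$ has height $s$”}\wedge\text{“$y$ has height $t$”}\wedge Q(x,y)\wedge Q(y,x)\wedge\bigwedge_{a\,:\ b\text{ neutral for }a}E_a(x,y).$$
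Let $\mathrm{Link}$ be the disjunction of these formulas.

Call a structure *proper* if the unary predicates partition it, the $E_a$ are equivalences, and $\mathrm{Link}$ is reflexive. A proper structure determines a colored network with a homomorphism to $\Lambda_T$: its links are given by $\mathrm{Link}$, and their signs by the heights. The tree $T$ arises in this way, if $Q$ is its set of links and $E_a$ is generated by the links whose letters are neutral for $a$.

**Encoding balls.** Put
$$\mathrm{Av}_a(x,y):=E_a(x,y)\vee\exists x'y'\Big(E_a(x,x')\wedge\bigvee_{b\not\sqsupseteq a}\mathrm{Link}_b(x',y')\wedge E_a(y',y)\Big).$$
In any proper structure, a walk from $x$ to $y$ with no letter $\sqsupseteq a$ implies $\mathrm{Av}_a(x,y)$, by Lemma 4. In $T$ the converse also holds.

Let $u=a_1\cdots a_n$. Then $u\not\preceq w$ iff, for some $k<n$,
$$w=w_0e_1w_1\cdots e_kw_k,$$
where the $e_i$ are single letters and $w_i$ has no letter $\sqsupseteq a_{i+1}$. Greedy matching gives such a factorization. Conversely, given one, induction shows that $a_i$ cannot be matched before $e_i$, so $a_{k+1}$ cannot be matched at all.

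Accordingly, let $\mathrm{Ball}_u(x,v)$ be the disjunction, over $0\le k<n$, of the relational compositions
$$\mathrm{Av}_{a_1};\mathrm{Link};\mathrm{Av}_{a_2};\cdots;\mathrm{Link};\mathrm{Av}_{a_{k+1}}.$$
This formula is positive existential. In every proper structure, $v\in B(x,u)$ implies $\mathrm{Ball}_u(x,v)$. In $T$ the two are equivalent.

**The finite network.** For $\bar y\in\mathcal B$, let $\mathrm{Fail}_{\bar y}(\bar x)$ say that some $x_j$ differs in color from $y_j$, or that (D1) fails, or that (D2) fails with $\mathrm{Ball}$ in place of the balls. This too can be written positive existentially.

Consider the sentence asserting that the unary predicates form a partition, that $\mathrm{Link}$ is reflexive, that (1) and (2) hold, and that
$$\neg\exists\bar x\bigwedge_{\bar y\in\mathcal B}\mathrm{Fail}_{\bar y}(\bar x).$$
It belongs to the unary negation fragment, and it holds in $T$ by $(\ast)$. Hence it has a finite proper model $G$.

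Each triple of $G$ falsifies some $\mathrm{Fail}_{\bar y}$. The actual balls are contained in the sets defined by $\mathrm{Ball}$, so the triple dominates $\bar y$ and has its colors. Lemma 2 gives (3). ∎

### 4.2 Restoring the maxims

The network just obtained need not obey any maxims. We restore them by mapping it into a power of $M$.

The *unraveling* $T_c$ of $M$ at $c$ is the tree of finite walks from $c$. Each one-step extension is joined to its parent with the sign of its last link, and every node has a positive loop. The map $\pi$ sending a walk to its last agent is a homomorphism, and every link at $\pi(v)$ lifts to a link of the same sign at $v$.

*Proof of Theorem 1.* Fix a model of $\Gamma$ over $M$. Let $\Phi$ be the set of subformulas occurring in $\Gamma$. The *type* $\tau(a)$ of an agent is the set of members of $\Phi$ true at $a$. Choose a finite set $C\subseteq M$ that realizes every type of $M$ and contains $g(i)$ for every nominal $i$ in $\Gamma$.

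For $c\in C$, color $v\in T_c$ by $\tau(\pi(v))$, together with a mark if $v$ is the root. Let $G_c$ be given by Proposition 2, and choose $o_c\in G_c$ with the color of the root. Let $G$ be the disjoint union of the $G_c$. Write $\tau(x)$ for the type recorded in the color of $x\in G$.

For all $x,y\in G$ there is a homomorphism $h_{xy}:G\to M$ such that
$$h_{xy}(o_c)=c\ \ (c\in C),\qquad\tau(h_{xy}(x))=\tau(x),\qquad\tau(h_{xy}(y))=\tau(y).$$
Indeed, in each $G_c$ apply (3) to a triple containing $o_c$ and those of $x,y$ that lie in $G_c$, and compose with $\pi$.

Let $e:G\to M^{G\times G}$ have the $h_{xy}$ as its coordinates, and let $N$ be the subnetwork on its image. If $e(x)=e(y)$, the coordinate $h_{xy}$ shows that $\tau(x)=\tau(y)$. We can therefore make $p$ true at $e(x)$ iff $p\in\tau(x)$. Interpret each nominal $i$ of $\Gamma$ by $e(o_{g(i)})$, which is the constant tuple with value $g(i)$.

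We show by induction that $\psi\in\Phi$ holds at $e(x)$ iff $\psi\in\tau(x)$. Variables and Boolean connectives are immediate. Relational atoms keep their truth values because nominals denote constant tuples. The case of $[A]$ holds because $G$ and $M$ have the same types.

If $\Diamond^\pm\psi\in\tau(x)$, then (2) gives $y$ with $xR^\pm y$ and $\psi\in\tau(y)$, and $e$ preserves this link. Conversely, suppose $e(x)R^\pm e(y)$ and $\psi\in\tau(y)$. Then $h_{xy}(x)R^\pm h_{xy}(y)$ in $M$, and $\psi$ holds at $h_{xy}(y)$. Thus $\Diamond^\pm\psi\in\tau(h_{xy}(x))=\tau(x)$.

Since $\tau(o_{g(i)})=\tau(g(i))$, the model over $N$ satisfies $\Gamma$. ∎

### 4.3 Finitely many samples suffice

For nominal-free formulas, the factors of the product can be chosen in advance.

**Theorem 2.** For every set $\Sigma$ of maxims there are finite $\Sigma$-networks $D_1,\dots,D_r$ with the following property. A nominal-free formula is satisfiable on some $\Sigma$-network iff it is satisfiable on a subnetwork of a finite product of copies of the $D_k$.

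*Proof.* Consider a forest $F$ with agents $x,y$. Root the tree of $x$ at $x$. If $y$ is in another tree, root that tree at $y$. The *profile* of $(F,x,y)$ records:

- whether $x,y$ are in the same tree, and which of $F$, the tree of $x$ and the tree of $y$ have a negative link;
- the heights of $x$ and $y$;
- the word of the path from $x$ to $y$, if there is one.

Compare these items by equality, $\sqsubseteq$ and $\preceq$, respectively. Profiles then form a wqo.

Suppose the profile of $(F',x',y')$ is below that of $(F,x,y)$. Then some homomorphism $F\to F'$ sends $x,y$ to $x',y'$, with image inside a finite set $Y$ depending only on $(F',x',y')$. For the trees of $x$ and $y$, apply Lemmas 3 and 2 to $(x,y,y)$, or separately to $(x,x,x)$ and $(y,y,y)$. Send every other tree into a fixed negative link of $F'$, switching ends at each negative link. If $F$ has no negative link, send these trees to $x'$.

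Let $S$ be one of $R^+$, $R^-$ and $=$. A network *separates* $(F,x,y,S)$ if some homomorphism from $F$ to it sends $(x,y)$ outside $S$. For each $S$, take a finite basis of the profiles of those $(F,x,y)$ for which $(F,x,y,S)$ is separated by a $\Sigma$-network. For each basis profile, choose such a forest and a separating homomorphism, and take the subnetwork on the image of $Y$. These are the $D_k$. By composition, whatever a $\Sigma$-network separates is separated by some $D_k$.

Now let $\phi$ be satisfiable on a $\Sigma$-network $M$. Let $\pi:F\to M$ be the union of all its unravelings. Let $e$ be the map whose coordinates are all the homomorphisms from $F$ to the $D_k$. There is at least one, since $M$ separates $(F,x,x,R^-)$. Let $N$ be the subnetwork on the image of $e$.

By the choice of the $D_k$, $e(x)\,S\,e(y)$ implies $\pi(x)\,S\,\pi(y)$. Hence $e(x)\mapsto\pi(x)$ is a well-defined surjective homomorphism $N\to M$, and links lift along it. Pulling back the valuation shows that $\phi$ is satisfiable on $N$.

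By Theorem 1, $\phi$ is satisfiable on a finite subnetwork of a power of $N$, and so on a finite subnetwork of a product of copies of the $D_k$. Finitely many coordinates witness all the inequalities and missing links of this subnetwork. The converse holds because products and subnetworks preserve $\Sigma$. ∎

**Corollary 2.** Sets of maxims determine only countably many nominal-free logics. Each is decidable, even if the set of maxims is not computable.

*Proof.* The list $D_1,\dots,D_r$ determines the logic and lets us enumerate the satisfiable formulas. The maxims true in all the $D_k$ form a computable superset of $\Sigma$ with the same satisfiable nominal-free formulas. So the unsatisfiable ones are enumerable as well. ∎

### 4.4 The frame conditions are needed

**Proposition 3.** Drop any one of symmetry of $R^+$, symmetry of $R^-$, and reflexivity of $R^+$. Then some formula has a model obeying a finite set of maxims, but no finite such model.

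*Proof.* Without symmetry of $R^+$, require $R^+$ to be transitive and antisymmetric. The formula $[A](\Diamond^+p\wedge\Diamond^+\neg p)$ is satisfiable on $(\mathbb N,\le,\varnothing)$, and it excludes maximal agents.

Without symmetry of $R^-$, require $R^-$ to be transitive. The formula $[A]\Diamond^-\top$ holds on $(\mathbb N,=,<)$. In a finite model it would produce a negative loop.

Without reflexivity, require that everyone has at most one friend and at most one enemy. Use four colors, indexed modulo 4, that partition the agents. Assert that each agent of color $k$ has a neighbor of color $k+1$, a friend for even $k$ and an enemy for odd $k$. Assert also that some agent of color $0$ has no enemy. A ray with alternating signs is a model. In every model, the map to the next neighbor is injective and not surjective. ∎

## 5 Collectively Connected Networks

Products do not preserve collective connectedness, so Theorem 1 does not supply finite countermodels for $\mathbf{DG}^{cc,\Sigma}$. We identify a cc network with the graph whose edges are the pairs of distinct friends.

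For a finite graph $H$, let $\mathrm{Forb}(H)$ be the following maxim. Its premise contains $x_vR^+x_w$ for each edge $vw$, and $x_vR^-x_w$ for each pair of distinct non-adjacent vertices. Its conclusion is $\bot$. An assignment satisfying the premise can identify only vertices with the same closed neighborhood. None of the graphs $H$ below has two such vertices, so $\mathrm{Forb}(H)$ says exactly that $H$ is not an induced subgraph.

### 5.1 Three agents versus four

**Theorem 3.**

1. Let $\Sigma$ consist of maxims with at most three variables, or of the single maxim forbidding $t$ mutual enemies, where $t\ge3$. If $\Gamma$ is satisfiable on a cc $\Sigma$-network, it is satisfiable on a finite one.
2. This fails for the four-variable maxim $\mathrm{Forb}(C_4)$.

*Proof.* Part (1) is proved in Appendix A. For (2), take
$$\langle A\rangle p\ \wedge\ [A]\big(p\to\Box^-\neg p\wedge\Diamond^+\neg p\wedge\Diamond^-\neg p\big)\ \wedge\ [A]\big(\neg p\to\Box^-p\wedge\Diamond^+p\wedge\Diamond^-p\big).$$
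This describes two cliques of friends, in which each agent has both a friend and an enemy in the other clique.

One model has the cliques $\{a_i\}_{i\in\mathbb Z}$ and $\{b_j\}_{j\in\mathbb Z}$, with $a_i,b_j$ friends iff $i\le j$. An induced $C_4$ would contain two $a_i$ with incomparable sets of friends among the $b_j$, so there is none.

Consider any cc model obeying $\mathrm{Forb}(C_4)$. For a $p$-agent $a$, let $U(a)$ be its set of $\neg p$-friends. Choose an enemy $b$ of $a$, and a $p$-friend $a'$ of $b$. Any $b'\in U(a)\setminus U(a')$ would give an induced cycle $a,a',b,b'$. Hence $U(a)\subsetneq U(a')$. Repeating this step shows that the model is infinite. ∎

### 5.2 Undecidable patterns

Call a finite graph $H$ *robust* if:

- **(H1)** every vertex has degree at least 7;
- **(H2)** for any two vertices, at least five others are adjacent to exactly one of them;
- **(H3)** deleting any vertex set that induces a graph of maximum degree at most 6 leaves a connected graph.

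**Theorem 4.** Let $H$ be the star $K_{1,4}$ or a robust graph. Then satisfiability of nominal-free formulas on cc networks obeying $\mathrm{Forb}(H)$ is undecidable. The proportion of robust graphs among the graphs on $\{1,\dots,n\}$ tends to 1.

By Proposition 1, the winner of the corresponding game is undecidable too. Both cases of the theorem use the same reduction.

Let $Z$ be a graph with finitely many colors, regarded as propositional variables. Its *diagram* $\delta_Z$ asserts that the colors partition the agents and that each color occurs. For distinct colors $\alpha,\beta$, it also asserts globally:

- $\alpha\to\Diamond^+\beta$, if every $\alpha$-vertex of $Z$ has a $\beta$-neighbor;
- $\alpha\to\Box^+\neg\beta$, if no edge joins the two color classes;
- $\alpha\to\Box^-\neg\beta$, if all edges between the two classes are present.

Call $Z$ a *board* if it contains $\mathbb Z^2$ in the following way. The edges within $\mathbb Z^2$ are the grid edges and some diagonals of unit squares. Each point is colored by its residue modulo a fixed $q\ge3$, and these colors are not used elsewhere.

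Let $e_1,e_2$ be the unit vectors. A model *closes squares* if the following holds for all agents $x,y,z,w$ with colors $c,\ c+e_1,\ c+e_1+e_2,\ c+e_2$:
$$xR^+y\ \wedge\ yR^+z\ \wedge\ xR^+w\ \Longrightarrow\ wR^+z .$$

**Lemma 5.** Suppose that a board $Z$ obeys $\Sigma$, and that every model of $\delta_Z$ over a cc $\Sigma$-network closes squares. Then nominal-free satisfiability on cc $\Sigma$-networks is undecidable.

*Proof.* It is undecidable whether a finite set of Wang tiles tiles $\mathbb Z^2$ [1]. By compactness, this is equivalent to tiling $\mathbb N^2$. Add to $\delta_Z$ that every agent with a grid color carries exactly one tile. Add also that friends with colors $c,c+e_1$ match horizontally, and friends with colors $c,c+e_2$ match vertically.

A tiling of $\mathbb Z^2$ gives a model over $Z$. Conversely, take a model over a cc $\Sigma$-network. Use $\delta_Z$ to choose agents $x_{i,j}$ of color $(i,j)\bmod q$, with $x_{i,0}R^+x_{i+1,0}$ and $x_{i,j}R^+x_{i,j+1}$. Closing squares gives $x_{i,j}R^+x_{i+1,j}$ by induction on $j$. The tiles on these agents tile $\mathbb N^2$. ∎

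*Proof of Theorem 4.* **The star.** In the unit square with lower left corner $(i,j)$, draw the falling diagonal if $i$ and $j$ are both even, and the rising diagonal otherwise. Exactly one of the four squares at each point has a falling diagonal, so every point has degree 5 or 7. Its neighbors induce a cycle, because every triangle is half of a unit square.

Attach a leaf to each point of degree 5. Color the points modulo 4, and give each leaf a primed copy of its neighbor's color. In this board $Z$, every neighborhood is $C_7$, or $C_5$ with an isolated vertex, or a single vertex. None has four independent vertices, so $Z$ obeys $\mathrm{Forb}(K_{1,4})$.

Two distinct non-adjacent neighbors of a point have different colors, and no edge joins their color classes. If one of them is a leaf, this is clear. Otherwise their coordinates differ by at most 2. Translating one by a non-zero vector in $4\mathbb Z^2$ then leaves a difference of at least 2 in some coordinate.

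Take a cc model of $\delta_Z$ obeying the maxim. Let $v,v',v''$ be a triangle of $Z$, and let $x,x',x''$ be agents with these colors such that $xR^+x'$ and $xR^+x''$. The neighborhood of $v$ contains two further vertices, adjacent neither to each other nor to $v',v''$. By $\delta_Z$, the agent $x$ has friends with their colors. Among these four friends of $x$, every pair other than $x',x''$ is a pair of enemies. The maxim and collective connectedness therefore give $x'R^+x''$. Applying this to the two triangles of a unit square closes the square, and Lemma 5 applies.

**Robust graphs.** A robust graph $H$ is connected and not complete, so it has an induced path $v_1v_2v_3$. Give $\mathbb Z^2$ all rising diagonals, and color it modulo 3. Consider the color triples
$$f=(c,\ c+e_1,\ c+e_1+e_2)\qquad\text{and}\qquad f=(c+e_1+e_2,\ c,\ c+e_2).$$
The three color classes of each such $f$ induce a disjoint union of triangles.

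For each $f=(f_1,f_2,f_3)$, add a separate copy $K_f$ of $H-\{v_1,v_2,v_3\}$, giving every new vertex its own color. Join a vertex of $K_f$ to all points of color $f_k$ if it is adjacent to $v_k$ in $H$. Add no other edges, and call the resulting board $Z$.

In a cc model of $\delta_Z$, suppose that $x_1R^+x_2R^+x_3$, where $x_k$ has color $f_k$. If $x_1,x_3$ were enemies, these three agents, together with one agent of each color of $K_f$, would violate $\mathrm{Forb}(H)$. So the maxim forces $x_1R^+x_3$. The two kinds of triple thus close squares.

It remains to show that $Z$ obeys $\mathrm{Forb}(H)$. Suppose that $X\subseteq Z$ induces $H$, and put $P=X\cap\mathbb Z^2$. The set $P$ induces a graph of maximum degree at most 6. By (H1) and (H3), the set $X\setminus P$ is non-empty and connected, so it lies in a single $K_f$. By (H1), each member of $P$ has a neighbor in $K_f$, and hence has one of the colors in $f$.

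Each member of $P$ therefore has at most two neighbors in $P$. Two members of the same color would be distinguished by at most four vertices, contradicting (H2). Since $|X|=|K_f|+3$, the set $X$ consists of all of $K_f$ and one point of each color $f_k$. Comparing the number of edges with that of $H$ shows that these three points span exactly two edges. This is impossible in a disjoint union of triangles, so Lemma 5 applies.

**Almost all graphs are robust.** Consider a uniformly random graph on $n$ vertices. By Chernoff and union bounds, the following hold with probability tending to 1. Any two vertices have at least $n/5$ common neighbors and are distinguished by at least $n/5$ vertices, and every independent set has at most $3\log_2n$ vertices.

For large $n$, this gives (H1) and (H2). A set inducing maximum degree at most 6 is 7-colorable, so it has at most $21\log_2n<n/5$ vertices. After its deletion, any two remaining vertices still have a common neighbor. This gives (H3). ∎

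## 6 Concluding Remarks

On arbitrary signed networks, the game of [5] can be combined with any maxims, and it then characterizes validity over the *finite* networks that obey them. Thus the separation of finite from unrestricted satisfiability found for other Horn classes [13] never occurs here. On collectively connected networks the game remains adequate, but almost every forbidden pattern makes it undecidable. By the argument of Corollary 1, each such pattern also destroys the finite model property.

Two questions remain open. Our use of Higman's lemma gives no explicit bound on the size of a countermodel in terms of the maxims and the sequent. We also do not know exactly which patterns are decidable under collective connectedness. In particular, we do not know whether maxims about four agents can cause undecidability. The claw $K_{1,3}$ and the cycle $C_4$ are natural first cases.

## A Deferred Proofs

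**Proof of Proposition 1.** Suppose that *I* have a winning strategy. The induction in [5, Proposition 3] treats one model at a time. It shows that the sequent holds in every model of the given class in which all agents are named. By the Löwenheim–Skolem theorem, the sequent holds in all models of the class.

Otherwise *You* have a winning strategy, by determinacy. Play it against the exhaustive strategy of [5, Section 3.2]. *I* win at no finite stage. By compactness, *You* win all the elementary states of the run in a single model of the class. Restrict this model to its named agents. It stays in the class, because maxims and collective connectedness are universal conditions.

By [5, Lemma 2], the run contains a successor of each of its non-elementary states where *You* move, and all successors of those where *I* move. Induction on formulas shows that *You* win every state of the run in this model. It is therefore a countermodel. ∎

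**Proof of Theorem 3(1).** Fix a model of $\Gamma$ over a cc $\Sigma$-network $M$. Let $\kappa_0(a)$ record the type of $a$, as in Section 4.2, and the nominals of $\Gamma$ that denote it.

*Mutual enemies.* Given $t\ge3$, we construct a finite cc model of $\Gamma$ that contains $t$ mutual enemies only if $M$ does. Put
$$\kappa_{k+1}(a)=\big(\kappa_k(a),\{\kappa_k(b):aR^-b\}\big).$$
Let $J$ be the graph, possibly with loops, on the values of $\kappa_t$, where two values are adjacent if some pair of enemies realizes them.

Take a finite simple graph $W$ of girth greater than $t$, mapped onto $J$, with the following property: each vertex over $\alpha$ has exactly one neighbor over each $J$-neighbor of $\alpha$, and no other neighbors. To obtain it, pass to the bipartite double cover of $J$, and then to a finite cover of large girth. Such covers exist by residual finiteness of free groups. By taking disjoint copies, we may assume that every fiber has at least two vertices, and that the agents named in $\Gamma$ have pairwise non-adjacent representatives. Interpret the nominals by these representatives.

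Call two $\kappa_0$-colors *opposed* if every pair realizing them in $M$ is a pair of enemies. Make two vertices of $W$ enemies if they are adjacent or have opposed colors, and friends otherwise. Every link then joins colors that a link of the same sign joins in $M$. Relational atoms are preserved, since named agents have unique colors.

Witnesses for $\Diamond^-$ are supplied by the edges of $W$. For $\Diamond^+$, choose a witnessing color that is not opposed to the color of the given vertex. A fiber of that color has at least two members, and at most one is adjacent to the vertex. So one of them is a friend. Reading the valuation from the colors, induction on formulas shows that $W$ satisfies $\Gamma$.

Suppose that $W$ has $t$ mutual enemies. The edges of $W$ among them form a forest. Map a root of each component to an agent of $M$ with the same $\kappa_t$-color. Inductively, map each vertex at depth $k$ to an enemy of its parent's image with the same $\kappa_{t-k}$-color. All remaining pairs have opposed colors, so the images are $t$ mutual enemies in $M$.

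*Three variables.* A network now obeys $\Sigma$ iff all its subnetworks with at most three agents do.

Suppose first that the graph of $M$ contains, as induced subgraphs, both the three-vertex path and its complement. Then these graphs and their induced subgraphs obey $\Sigma$. So does $K_3$, which is a subnetwork of the square of $K_2$. Hence every cc network without three mutual enemies obeys $\Sigma$. If $M$ has three mutual enemies, then every cc network does. In both cases the preceding construction, with $t=3$, suffices.

Otherwise the graph of $M$ or its complement is a disjoint union of cliques, which we call blocks. In each block, keep two agents of each $\kappa_0$-color, or all of them if there are fewer. Then keep two blocks for each resulting multiset of colors, or all of them if there are fewer.

This finite subnetwork obeys $\Sigma$ and contains every color, hence every agent named in $\Gamma$. Each remaining agent sees the same colors as before, both among the other members of its block and outside its block. By induction on formulas, the subnetwork satisfies $\Gamma$. ∎
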